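\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,booktabs,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\DD}{\mathbb D}
\newcommand{\one}{\mathbf 1}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}

\begin{document}
\title{Optimal rates for the latent predictor in unlinked linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the unlinked linear model, covariates and responses come as two samples without a known pairing. Balabdaoui, Di Noia and Durot estimate the density of the latent linear predictor at the sup-norm rate $n^{-s/(2s+4)}$, where $s$ is its smoothness, and leave the optimal rate open. We determine it. Suppose that there are at least two covariates, that they have $p>2$ moments, that $s\ge2$ is an integer, that the least squares criterion is well separated, and that the noise has a smooth density with finite Fisher information. Then the minimax rate is $n^{-s/(2s+2+2/p)}$. It depends on the tails of the covariates and is polynomially slower than the rate of ordinary density estimation. We also find the minimax rates for the mean, the nondegenerate quantiles and the nondegenerate mode of the predictor given a response. Only the first of these is parametric. The lower bounds persist when the links and the covariate distribution are revealed, and the nonparametric ones hold along a subsequence at a fixed model, up to a factor that tends to zero arbitrarily slowly. Finally, we show that the slowdown for densities requires dependence: at each fixed model with independent covariates, the ordinary rate is attained, even if no covariate is assumed to have a density.
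\end{abstract}

\section{Introduction}
\subsection{Background and contributions}
In unlinked regression one has a sample of covariates and a sample of responses, but cannot tell which response, if any, belongs to which covariate. For a monotone regression function, the problem is closely tied to deconvolution \citep{RW,BDossD,DM}. In deconvolution, the rates deteriorate with the smoothness of the noise and are logarithmic for Gaussian errors \citep{CH,Fan}. The linear model $Y=\beta_0^\top X+\epsilon$ behaves differently. \citet{AB} introduced a deconvolution least squares estimator (DLSE) of $\beta_0$, which is asymptotically normal under identifiability and regularity conditions. Identifiability itself is studied by \citet{BSS}.

\citet{BDD}, hereafter BDD, turned to the distribution of the latent predictor $Z=\beta_0^\top X$. Under a separation condition on the least squares criterion, they estimate it at the rate $n^{-1/2}$ in the Wasserstein distance of order one. Smoothing their estimator gives the sup-norm rate $n^{-s/(2s+4)}$ for the density $f_Z$ and for the conditional density of $Z$ given $Y=y_0$, when $f_Z$ has $s$ derivatives. From this they deduce rates for the conditional mean, mode and quantiles. They note that the density rate falls short of classical kernel theory, and leave its optimality open.

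Since $\beta_0$ is estimated at the parametric rate, one might expect the answer to be $(\log n/n)^{s/(2s+1)}$, the optimal rate for direct observations of $Z$ \citep{Kh}. We show that this is false, and that neither rate is the right one. We work with $d\ge2$ covariates having $p>2$ moments, a uniform version of the separation condition, and a smooth noise density with finite Fisher information. The minimax rate is then
\[
n^{-s/(2s+2+2/p)},
\]
without a logarithmic factor. We also obtain matching upper and lower bounds for the other three quantities. Table~\ref{tab} displays the case $s=2$.

\begin{table}[ht]
\centering
\caption{Rates for $s=2$ and covariates with $p>2$ moments.}\label{tab}
\begin{tabular}{lcc}
\toprule
Target & Upper bound in BDD & Minimax rate\\
\midrule
Density and conditional density & $n^{-1/4}$ & $n^{-p/(3p+1)}$\\
Conditional mean & $n^{-1/4}$ & $n^{-1/2}$\\
Conditional quantile (positive density) & $n^{-1/4}\log n$ & $n^{-3p/(6p+2)}$\\
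Conditional mode (quadratic peak) & $n^{-1/8}$ & $n^{-p/(6p+2)}$\\
\bottomrule
\end{tabular}
\end{table}

The reason is that smoothness of one projection of $X$ says little about nearby projections. Take covariate mass of order $h$ from a slab $\{|\beta_0^\top x-z_0|\le h\}$ and move it a distance $h^{-1/p}$ along the slab. This leaves $f_Z$ unchanged and keeps the $p$th moment bounded. If $\beta_0$ is now tilted by $h^{s+1+1/p}$, the projected density acquires a bump of width $h$ and height $h^s$. A tilt of order $n^{-1/2}$ cannot be reliably detected, which gives the rate.

The results of BDD concern a fixed model, so a minimax bound does not by itself limit them. We therefore also construct a single covariate distribution for which every estimator fails at some fixed $\beta_0$. We then locate the boundary of the phenomenon for densities. On the H\"older scale, the ordinary rate returns exactly when $z\mapsto\EE(X|Z=z)f_Z(z)$ has regularity $1/2$. For independent covariates, we prove that this regularity follows from the smoothness of $f_Z$ and the moment assumption alone.

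Smoothing with respect to an estimated index has been studied under the name of generated covariates; see \citet{An} and \citet{MRS}. These works give upper bounds and expansions for particular estimators, and the linear term in our Lemma~\ref{lem:kernel} has a counterpart in the latter. Our bound on that term is akin to known inequalities between Wasserstein distances and norms of negative smoothness \citep{Lo,NWB}. The lower bounds rest on Le Cam's two-point method \citep[Chapter~2]{Ts}. Superposing perturbations at many scales is a familiar way to reach a fixed distribution \citep[Chapter~3]{GKKW}. To our knowledge, the slab construction, the resulting rates and the regularity lemma for independent sums are new.

\subsection{The setting}
Fix integers $d\ge2$ and $s\ge2$, a real number $p>2$, a response value $y_0\in\RR$ and a level $u\in(0,1)$. A \emph{model} is a pair $(P,\beta_0)$, where $P$ is a distribution on $\RR^d$ and $\beta_0\in\RR^d$. We put
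\[
X\sim P,\qquad Z=\beta_0^\top X,\qquad Y=Z+\epsilon,\qquad
\cB_0=\{\beta\in\RR^d:\ \beta^\top X\overset d=Z\}.
\]
The noise $\epsilon$ is independent of $X$ and has a known density $f_\epsilon$. Condition (N1) below is the noise assumption of BDD and is always in force. Condition (N2) is used only where stated.
\begin{itemize}
\item[(N1)] $f_\epsilon$ is continuously differentiable, and $f_\epsilon$ and $f_\epsilon'$ are bounded.
\item[(N2)] $\sqrt{f_\epsilon}$ is absolutely continuous with a square integrable derivative, and $f_\epsilon$ is positive and $C^2$ on some open interval.
\end{itemize}
Gaussian, logistic and Student errors satisfy both. By the Cauchy--Schwarz inequality, (N2) implies that $f_\epsilon'$ is integrable.

For the upper bounds, we observe i.i.d.\ copies $X_1,\dots,X_n$ of $X$ and i.i.d.\ copies $Y_1,\dots,Y_n$ of $Y$. The dependence between the two samples is arbitrary. For the lower bounds, we allow more information. An \emph{informed estimator} is a possibly randomized function of $P$ and of $2n$ independent linked copies of $(X,Y)$. Independent, shuffled and partly overlapping samples can all be produced from such data, so the lower bounds apply to each of these schemes.

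\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $d(\beta,\cB_0)$ for the distance from $\beta$ to $\cB_0$, and $\|f\|_{(k)}=\max_{0\le j\le k}\|f^{(j)}\|_\infty$. The distribution functions of $\epsilon$ and $Y$ are $F^\epsilon$ and $F^Y$, and $f_Y$ is the density of $Y$. Let $P_n$ be the empirical measure of the $X_i$ and $F_n^Y$ the empirical distribution function of the $Y_i$. The population criterion is
\[
\cD(\beta)=\int\Big(F^Y(y)-\int F^\epsilon(y-\beta^\top x)\,dP(x)\Big)^2dF^Y(y).
\]
Replacing $(F^Y,P)$ by $(F_n^Y,P_n)$ gives $\DD_n(\beta)$. We let $\widehat\beta_n$ be any estimator with $\DD_n(\widehat\beta_n)\le\inf\DD_n+1/n$, for instance the DLSE, and put $\widehat Z_i=\widehat\beta_n^\top X_i$.

With $w(z)=f_\epsilon(y_0-z)$, the conditional density of $Z$ given $Y=y_0$ is
\[
f_{Z|Y}=wf_Z/f_Y(y_0).
\]
Its mean, $u$-quantile and mode are $m$, $Q$ and $z^*$. For a target $\theta$, the loss $|\widehat\theta-\theta|$ is the sup-norm if $\theta$ is a density and the absolute value otherwise.

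A bound $W_n=O_\PP(r_n)$ is \emph{uniform} on a class of models if $\limsup_n\sup\PP(|W_n|>Cr_n)\to0$ as $C\to\infty$, the supremum being over the class. We call $r_n$ a \emph{lower bound} for $\theta$ on the class if there is $c>0$ such that, for all large $n$, every informed estimator satisfies
\[
\sup\PP(|\widehat\theta-\theta|\ge cr_n)\ge1/4 .
\]
Probabilities in upper bounds are outer probabilities if necessary. Unnumbered constants $c,C$ may change from line to line.

\subsection{Organization of the paper}
Section~\ref{sec:main} states the rates for the densities and the conditional summaries, the example with a fixed covariate distribution, and the conditions that restore the ordinary rate. Section~\ref{sec:proofs} begins with the lemmas and constructions we need, derives the theorems from them, and ends with the proofs of the lemmas.

\section{Main results}\label{sec:main}
\subsection{Density deconvolution}
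For $M\ge1$, let $\cP(M)$ be the class of models that satisfy the following conditions.
\begin{itemize}
\item[(A1)] $\EE\|X\|^p\le M$, and $\cB_0$ has at most $M$ elements, each of norm at most $M$.
\item[(A2)] $Z$ has a density $f_Z\in C^s(\RR)$ with $\|f_Z\|_{(s)}\le M$, and $f_Y(y_0)\ge1/M$.
\item[(A3)] $\cD(\beta)\ge M^{-1}\min\{1,d(\beta,\cB_0)^2\}$ for all $\beta\in\RR^d$.
\end{itemize}

These conditions put constants on the hypotheses of BDD. Their separation condition asks that the Hessian of $\cD$ be uniformly positive definite on $\cB_0$. Their Lemma~3 and the proofs of their Theorems~1 and~2 give three facts: $\cB_0$ is compact; $\cD$ is bounded away from zero outside any neighbourhood of $\cB_0$; and $\cD(\beta)\ge c\|\beta-\beta'\|^2$ for $\beta$ near any $\beta'\in\cB_0$. The last fact makes the points of $\cB_0$ isolated, so $\cB_0$ is finite. Hence every model covered by both parts of their Theorem~3 lies in $\cP(M)$, with $s=2$, for some $p>2$ and some $M$.

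Let $K\in C^3(\RR)$ be supported in $[-1,1]$, with $\int K=1$ and $\int v^jK(v)\,dv=0$ for $1\le j\le s$. Put $K_h=h^{-1}K(\cdot/h)$. We use the estimators of BDD,
\[
\widehat f_Z(z)=\frac1n\sum_{i=1}^nK_h(z-\widehat Z_i),\qquad
\widehat f_Y(y_0)=\frac1n\sum_{i=1}^nw(\widehat Z_i),\qquad
\widehat f_{Z|Y}=\frac{w\widehat f_Z}{\widehat f_Y(y_0)},
\]
with this kernel and with the smaller bandwidth
\[
h_n=n^{-1/(2s+2+2/p)}.
\]

\begin{theorem}\label{thm:density}
The following statements hold.
\begin{enumerate}
\item For every $M$ and $h=h_n$, uniformly on $\cP(M)$,
\[
\|\widehat f_Z-f_Z\|_\infty+\|\widehat f_{Z|Y}-f_{Z|Y}\|_\infty=O_\PP\big(n^{-s/(2s+2+2/p)}\big).
\]
\item Under (N2), for all sufficiently large $M$, the rate $n^{-s/(2s+2+2/p)}$ is a lower bound on $\cP(M)$ for each of $f_Z$ and $f_{Z|Y}$.
\end{enumerate}
\end{theorem}

Formally setting $p=1$ gives the exponent of BDD. This reflects their use of the Wasserstein distance of order one, which does not exploit the higher moments that they assume.

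\subsection{Inference on the latent predictor}
Quantiles and modes need a nondegeneracy condition. Let $\cP_{\rm q}(M)$ consist of the models in $\cP(M)$ with
\[
f_{Z|Y}(z)\ge1/M\quad\text{whenever }|z-Q|\le1/M.
\]
Let $\cP_{\rm m}(M)$ consist of the models in $\cP(M)$ with
\[
f_{Z|Y}(z^*)-f_{Z|Y}(z)\ge M^{-1}\min\{1,|z-z^*|^2\}\quad\text{for all }z.
\]
The second condition is the case $\alpha=2$ in Proposition~1 of BDD. With $h=h_n$, define
\[
\widehat m=\frac{\sum_i\widehat Z_iw(\widehat Z_i)}{\sum_iw(\widehat Z_i)},\qquad
\widehat Q=\inf\Big\{x:\int_{-\infty}^x\widehat f_{Z|Y}\ge u\Big\},\qquad
\widehat z\in\arg\max\,w\widehat f_Z .
\]
Unlike the mean estimator of BDD, $\widehat m$ involves no smoothing.

\begin{theorem}\label{thm:summaries}
The following statements hold.
\begin{enumerate}
\item $|\widehat m-m|=O_\PP(n^{-1/2})$ uniformly on $\cP(M)$.
\item If $f_\epsilon'$ is integrable, then $|\widehat Q-Q|=O_\PP(n^{-(s+1)/(2s+2+2/p)})$ uniformly on $\cP_{\rm q}(M)$.
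\item $|\widehat z-z^*|=O_\PP(n^{-(s-1)/(2s+2+2/p)})$ uniformly on $\cP_{\rm m}(M)$.
\item Under (N2), for all sufficiently large $M$, each of these three rates is a lower bound for its target on its class.
\end{enumerate}
\end{theorem}

In particular, no finite number of moments of $X$ and derivatives of $f_Z$ makes the minimax rate for the endpoints of a credible interval parametric.

\subsection{A fixed covariate distribution}
The four targets with a nonparametric rate have $r_n=h_n^{\alpha(\theta)}$, where
\begin{equation}\label{eq:alpha}
\alpha(f_Z)=\alpha(f_{Z|Y})=s,\qquad\alpha(Q)=s+1,\qquad\alpha(z^*)=s-1.
\end{equation}

\begin{theorem}\label{thm:fixed}
Assume (N2), and let $\varepsilon_n>0$ tend to zero. There are a constant $M$, a distribution $P$ with a Lebesgue density and a set $\Theta\subset\RR^d$ with the following properties.
\begin{enumerate}
\item For every $\beta_0\in\Theta$, the model $(P,\beta_0)$ lies in $\cP_{\rm q}(M)\cap\cP_{\rm m}(M)$. Moreover, $\cB_0=\{\beta_0\}$ and the Hessian of $\cD$ at $\beta_0$ is positive definite.
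\item For each target $\theta$ in \eqref{eq:alpha} and each sequence $\widehat\theta_n$ of informed estimators, there is $\beta_0\in\Theta$ such that, under $(P,\beta_0)$,
\[
\limsup_{n\to\infty}\PP\big(|\widehat\theta_n-\theta|\ge\varepsilon_nh_n^{\alpha(\theta)}\big)\ge1/4 .
\]
\end{enumerate}
\end{theorem}

These models satisfy the model assumptions of Theorems~2 and~3 of BDD. For Gaussian noise they also satisfy the tail condition in their Proposition~1, since $f_Z$ is bounded. Given a rate $a_n=o(r_n)$, take $\varepsilon_n=(a_n/r_n)^{1/2}$. It follows that no estimator has error $O_\PP(a_n)$ at every fixed model satisfying those assumptions. Thus the four rates are also the best possible in the fixed-model sense used by BDD.

\subsection{Recovering the ordinary rate}
For $\beta\in\cB_0$, put $g_\beta(z)=\EE(X|\beta^\top X=z)f_Z(z)$. For $0\le\gamma\le1/2$, let $\cH_\gamma(M)$ consist of the models in $\cP(M)$ for which each $g_\beta$ has a version satisfying
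\[
\|g_\beta(z)-g_\beta(z')\|\le M|z-z'|^\gamma\quad\text{for all }z\ne z'.
\]

\begin{theorem}\label{thm:holder}
The following statements hold for each of the targets $f_Z$ and $f_{Z|Y}$.
\begin{enumerate}
\item Let $0\le\gamma<1/2$ and $h=n^{-1/(2s+2-2\gamma)}$. The kernel estimator has error $O_\PP(n^{-s/(2s+2-2\gamma)})$ uniformly on $\cH_\gamma(M)$. Under (N2), for all sufficiently large $M$, this rate is a lower bound on $\cH_\gamma(M)$, even if $X$ is confined to a sufficiently large fixed ball.
\item Let $h=(\log n/n)^{1/(2s+1)}$. The kernel estimator has error $O_\PP((\log n/n)^{s/(2s+1)})$ uniformly on $\cH_{1/2}(M)$.
\end{enumerate}
\end{theorem}

If $X$ is bounded, so is $g_\beta$. The case $\gamma=0$ therefore gives the minimax rate $n^{-s/(2s+2)}$ for bounded covariates, which is still slower than the ordinary rate. Independence, which holds in all the simulations of BDD, has a stronger effect.

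\begin{theorem}\label{thm:indep}
Consider a fixed model in $\cP(M)$ in which the coordinates of $X$ are independent. Then it lies in $\cH_{1/2}(M')$ for some $M'$. Consequently, with $h=(\log n/n)^{1/(2s+1)}$,
\[
\|\widehat f_Z-f_Z\|_\infty+\|\widehat f_{Z|Y}-f_{Z|Y}\|_\infty=O_\PP\big((\log n/n)^{s/(2s+1)}\big).
\]
\end{theorem}

No smoothness is required of any single covariate. The constant $M'$ may depend on the model, and we do not claim uniformity in Theorem~\ref{thm:indep}. All our bandwidths depend on the indices of the class; we do not address adaptation.

\section{Proofs}\label{sec:proofs}
\subsection{Preparatory lemmas}
We start with the tools for the upper bounds. Put $\delta_n=d(\widehat\beta_n,\cB_0)$ and
\[
\zeta_n=\|F_n^Y-F^Y\|_\infty+\sup_{\beta,t}\big|(P_n-P)\{x:\beta^\top x\le t\}\big|.
\]
Half-spaces form a VC class, so $\EE\zeta_n\le Cn^{-1/2}$ with $C$ depending only on $d$ \citep[Theorems~2.6.7 and~2.14.1]{vdVW}. The first claim of the next lemma is a uniform version of the root-$n$ consistency proved by \citet{AB} and BDD.

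\begin{lemma}\label{lem:rootn}
Uniformly on $\cP(M)$, we have $\delta_n=O_\PP(n^{-1/2})$ and
\[
\frac1n\sum_{i=1}^n\varphi(\widehat Z_i)-\EE\varphi(Z)=O_\PP(n^{-1/2})
\quad\text{for }\varphi(z)=w(z)\text{ and }\varphi(z)=zw(z).
\]
\end{lemma}

Write $f^{(-1)}(z)=\int_{-\infty}^zf$. For $k\in\{-1,0,1\}$, define
\begin{align*}
S_k&=\sup_z\Big|\int K_h^{(k)}(z-\widehat\beta_n^\top x)\,d(P_n-P)(x)\Big|,\\
T_k&=\max_{\beta\in\cB_0}\sup_z\big\|\EE[XK_h^{(k+1)}(z-\beta^\top X)]\big\|.
\end{align*}

\begin{lemma}\label{lem:kernel}
There is $C$ such that, for all models in $\cP(M)$, all $h\in(0,1]$ and $k\in\{-1,0,1\}$,
\[
\|\widehat f_Z^{(k)}-f_Z^{(k)}\|_\infty\le S_k+\delta_nT_k+C\delta_n^2h^{-3-k}+Ch^{s-k}.
\]
Moreover, $S_k\le C\zeta_nh^{-1-k}$ and $T_k\le Ch^{-1-k-1/p}$.
\end{lemma}

The next four lemmas serve the lower bounds and assume (N2). We first build a reference model. Choose $z_c\ne0$ near which $w$ is positive and $C^2$. For small $r>0$, let $I=(z_c-r,z_c+r)$, and let $f_*$ be the density proportional to
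\[
\exp\Big(-\frac1{1-(z-z_c)^2/r^2}\Big)\one_I(z).
\]
Then $(\log f_*)''\le-2/r^2$ on $I$. Let $V$ have density proportional to $wf_*$. We fix $r$ so small that
\begin{equation}\label{eq:ref}
(\log(wf_*))''\le-1\ \text{ on }I,\qquad
\EE V+\operatorname{Cov}\big(V,Vw'(V)/w(V)\big)\ne0 .
\end{equation}
This is possible because the second expression equals $z_c+O(r)$.

Write $x=(x_1,x')$ with $x'=(x_2,\dots,x_d)$. Let $\pi_j$ be the monic orthogonal polynomial of degree $j$ for $f_*$, and let $\pi=(\pi_2,\dots,\pi_d)$. The reference covariate density is
\[
q_*(x)=f_*(x_1)\,\chi(x'-\pi(x_1)).
\]
Here $\chi\in C_c^\infty(\RR^{d-1})$ is an even density, positive on a ball so large that $q_*>0$ on $I\times\{\|x'\|\le1\}$. The reference coefficient is the first basis vector $e_1$.

We identify covariate distributions with their densities and put $\|q\|_*=\int(1+\|x\|^p)|q(x)|\,dx$. Given $\eta>0$, let $\cF$ be the set of densities $f\in C^s(\RR)$ with $\|f-f_*\|_{(s)}\le\eta$. Call a model $(q,\beta)$ \emph{admissible} if
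\[
\|q-q_*\|_*\le\eta,\qquad\|\beta-e_1\|\le\eta,\qquad f_Z\in\cF .
\]
Each target is a function of $f_Z$, which we denote by $\theta(f_Z)$.

\begin{lemma}\label{lem:nbhd}
There are $\eta\in(0,1/2)$, constants $M_0,C_0$ and a compact interval $J$, whose closed $2\eta$-neighbourhood lies in $I$, with the following properties.
\begin{enumerate}
\item Every admissible model $(q,\beta)$ lies in $\cP_{\rm q}(M_0)\cap\cP_{\rm m}(M_0)$. It has $\cB_0=\{\beta\}$, and the Hessian of $\cD$ at $\beta$ is positive definite.
\item For $f,\tilde f\in\cF$, the points $Q(f)$ and $z^*(f)$ lie in $J$. With constants independent of $f$ and $\tilde f$,
\begin{align}
|Q(\tilde f)-Q(f)|&\asymp\Big|\int(\one_{z\le Q(f)}-u)\,w(z)(\tilde f-f)(z)\,dz\Big|,\label{eq:Q}\\
|z^*(\tilde f)-z^*(f)|&\asymp\big|(w(\tilde f-f))'(z^*(f))\big|.\label{eq:mode}
\end{align}
Each target in \eqref{eq:alpha} satisfies $|\theta(\tilde f)-\theta(f)|\le C_0\|\tilde f-f\|_{(1)}$.
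\end{enumerate}
\end{lemma}

We now define the perturbation. Let
\[
\beta(t)=e_1+te_2,\qquad R_tq(z)=\int q(z-tx_2,x')\,dx'.
\]
If $X$ has density $q$, then $\beta(t)^\top X$ has density $R_tq$. If $q\in C_c^\infty$, then $t\mapsto R_tq$ is Lipschitz in $\|\cdot\|_{(s)}$.

Fix a smooth function $\psi:\RR\to[0,1]$, supported in $[-1,1]$, with $\psi(0)=\psi'(0)=\psi''(0)=1/2$. Fix also a smooth density $\rho$ supported in the unit ball of $\RR^{d-1}$. For $\gamma\in[-1/p,1/2)$, $|t|\le\eta$, $z_0\in J$ and $0<h\le\eta$, put $\tau=h^{s+1-\gamma}$ and
\begin{equation}\label{eq:nu}
\nu_h(x)=\psi\Big(\frac{x_1+tx_2-z_0}h\Big)\big[\rho(x_2-h^\gamma,x_3,\dots,x_d)-\rho(x')\big].
\end{equation}

\begin{lemma}\label{lem:nu}
There are $C_1,\kappa_0>0$, independent of $(\gamma,t,z_0,h)$ and with $2C_1\kappa_0\le\eta$, such that the following hold.
\begin{enumerate}
\item $\int\nu_h=0$, $R_t\nu_h=0$, $\|\nu_h\|_*\le C_1$ and $\kappa_0\nu_h\ge-q_*$.
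\item $R_{t+\tau}\nu_h(z)=-h^s\Psi_h((z-z_0)/h)$, where $\Psi_h$ is supported in $[-3,3]$ and $\|\Psi_h-\psi'\|_{(1)}\to0$ as $h\to0$. Moreover, $\|R_{t+\tau}\nu_h\|_{(j)}\le C_1h^{s-j}$ for $0\le j\le s$.
\item For each fixed $t'\ne t$, $\|R_{t'}\nu_h\|_{(s)}\to0$ as $h\to0$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:sep}
Let $(q,\beta(t))$ be admissible with $q\in C_c^\infty$, let $f=R_tq$, and fix $\kappa>0$ and a target $\theta$ in \eqref{eq:alpha}. If $\theta=Q$, take $z_0=Q(f)$ in \eqref{eq:nu} and assume $\gamma<0$. Otherwise take $z_0=z^*(f)$. Suppose that $\tilde f=R_{t+\tau}(q+\kappa\nu_h)$ lies in $\cF$ for all small $h$. Then
\[
\liminf_{h\to0}h^{-\alpha(\theta)}|\theta(\tilde f)-\theta(f)|>0 .
\]
\end{lemma}

\begin{lemma}\label{lem:test}
There is $c_0>0$ with the following property. Let $(q,\beta)$ and $(q,\beta')$ be admissible, with $\|\beta-\beta'\|\le2c_0n^{-1/2}$. Suppose that the values $\theta,\theta'$ of a target in these models satisfy $|\theta-\theta'|\ge2\Delta$. Then every informed estimator satisfies
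\[
\PP_{q,\beta}(|\widehat\theta-\theta|\ge\Delta)+\PP_{q,\beta'}(|\widehat\theta-\theta'|\ge\Delta)\ge1/2 .
\]
\end{lemma}

The last lemma is the analytic fact behind Theorem~\ref{thm:indep}.

\begin{lemma}\label{lem:indep}
Let $Z_1,Z_2$ be independent real random variables with finite moments of order $p>2$. Suppose that $Z_1+Z_2$ has a density $f\in C^2(\RR)$ with $\|f\|_{(2)}<\infty$. Then $\EE(Z_1|Z_1+Z_2=z)f(z)$ has a version that is $1/2$-H\"older on $\RR$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:density}}
Since $n^{-1/2}=h_n^{s+1+1/p}$, Lemmas~\ref{lem:rootn} and~\ref{lem:kernel} give, uniformly on $\cP(M)$ and for $k\in\{-1,0,1\}$,
\begin{equation}\label{eq:upper}
\|\widehat f_Z^{(k)}-f_Z^{(k)}\|_\infty
=O_\PP\big(h_n^{s-k+1/p}+h_n^{s-k}+h_n^{2s-1-k+2/p}\big)=O_\PP(h_n^{s-k}).
\end{equation}
The case $k=0$ is the claim for $f_Z$. By Lemma~\ref{lem:rootn}, $\widehat f_Y(y_0)-f_Y(y_0)=O_\PP(n^{-1/2})$. As $f_Y(y_0)\ge1/M$ and $w,f_Z$ are bounded, we get for any bandwidth
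\begin{equation}\label{eq:cond}
\|\widehat f_{Z|Y}-f_{Z|Y}\|_\infty\le O_\PP(1)\,\|\widehat f_Z-f_Z\|_\infty+O_\PP(n^{-1/2}).
\end{equation}
This proves the first claim.

We carry out the lower bound for a general $\gamma\in[-1/p,1/2)$ and any target $\theta$ allowed by Lemma~\ref{lem:sep}. Take $t=0$, choose $z_0$ as in that lemma with $f=f_*$, and define $h$ by
\[
\tau=h^{s+1-\gamma}=c_0n^{-1/2}.
\]
By Lemma~\ref{lem:nu}, $q=q_*+\kappa_0\nu_h$ is a density, and
\[
\|q-q_*\|_*\le\eta/2,\qquad R_0q=f_*,\qquad\|R_\tau q-f_*\|_{(s)}\le\eta/2+O(\tau).
\]
Hence the two models
\begin{equation}\label{eq:two}
(q,\beta(0))\quad\text{and}\quad(q,\beta(\tau))
\end{equation}
are admissible for large $n$. By Lemma~\ref{lem:sep}, their targets differ by at least $ch^{\alpha(\theta)}$. Lemma~\ref{lem:test} shows that
\begin{equation}\label{eq:lower}
n^{-\alpha(\theta)/(2s+2-2\gamma)}\ \text{ is a lower bound on any class containing the models \eqref{eq:two}.}
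\end{equation}
Taking $\gamma=-1/p$ and using Lemma~\ref{lem:nbhd} proves the second claim for $M\ge M_0$.\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:summaries}}
We have $m=\EE[Zw(Z)]/\EE w(Z)$, with a bounded numerator and a denominator of at least $1/M$. The first claim therefore follows from Lemma~\ref{lem:rootn}.

For the quantile, integration by parts gives
\[
\sup_x\Big|\int_{-\infty}^xw(\widehat f_Z-f_Z)\Big|\le(\|w\|_\infty+\|w'\|_1)\,\|\widehat f_Z^{(-1)}-f_Z^{(-1)}\|_\infty .
\]
By \eqref{eq:upper}, Lemma~\ref{lem:rootn} and $n^{-1/2}\le h_n^{s+1}$, it follows that
\[
E_n:=n^{-1}+\|\widehat f_{Z|Y}^{(-1)}-f_{Z|Y}^{(-1)}\|_\infty=O_\PP(h_n^{s+1}).
\]
Suppose that $2ME_n\le1/M$. By the definition of $\cP_{\rm q}(M)$, the function $\widehat f_{Z|Y}^{(-1)}$ is at most $u-E_n$ on $(-\infty,Q-2ME_n]$ and at least $u+E_n$ at $Q+2ME_n$. Thus $|\widehat Q-Q|\le2ME_n$, which proves the second claim.

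For the mode, put $G=w(f_Z-\widehat f_Z)$. Since $\widehat z$ maximizes $w\widehat f_Z$,
\begin{align*}
M^{-2}\min\{1,|\widehat z-z^*|\}^2&\le(wf_Z)(z^*)-(wf_Z)(\widehat z)\\
&\le G(z^*)-G(\widehat z)\le2\|G\|_{(1)}\min\{1,|\widehat z-z^*|\}.
\end{align*}
By (N1) and \eqref{eq:upper}, $\|G\|_{(1)}=O_\PP(h_n^{s-1})$. This proves the third claim.

The lower bounds for $Q$ and $z^*$ are \eqref{eq:lower} with $\gamma=-1/p$. For the mean, consider the models $(q_*,(1+t)e_1)$, which are admissible for small $t$. Their conditional means are
\[
m(t)=(1+t)\frac{\int zw((1+t)z)f_*(z)\,dz}{\int w((1+t)z)f_*(z)\,dz}.
\]
The derivative $m'(0)$ is the nonzero quantity in \eqref{eq:ref}. It remains to apply Lemma~\ref{lem:test} to $t=0$ and $t=c_0n^{-1/2}$.\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:fixed}}
Arrange the positive integers in a binary tree, where $k$ has children $2k$ and $2k+1$. Assign to each node $k$ a target $\theta_k$ from \eqref{eq:alpha}, cycling through the four targets with the depth of $k$. Every infinite branch $\omega$ from the root meets $L_k=\{k,\dots,2k-1\}$ exactly once. The set $L_{k+1}$ is obtained from $L_k$ by replacing $k$ with its children.

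\medskip\noindent\emph{Construction.}
We define densities $q_k\in C_c^\infty$, numbers $t_j$ and sample sizes $n_1<n_2<\cdots$ by induction. Start with $q_0=q_*$, $t_1=0$ and $\tau_0=\eta$, and put $\kappa_k=2^{-k}\kappa_0$. Before step $k$, the numbers $t_j$, $j\in L_k$, are distinct and the corresponding models $(q_{k-1},\beta(t_j))$ are admissible.

Given $n_k$, put $\tau_k=c_0n_k^{-1/2}$. Let $\nu_h$ be given by \eqref{eq:nu} with $\gamma=-1/p$, $t=t_k$ and $h^{s+1+1/p}=\tau_k$. Choose $z_0$ as in Lemma~\ref{lem:sep}, for the model $(q_{k-1},\beta(t_k))$ and the target $\theta_k$. Set
\[
q_k=q_{k-1}+\kappa_k\nu_h,\qquad t_{2k}=t_k,\qquad t_{2k+1}=t_k+\tau_k,\qquad
\Delta_k=\varepsilon_{n_k}h_{n_k}^{\alpha(\theta_k)}.
\]
For a branch $\omega$ meeting $L_{k+1}$ at $j$, write $t_k^\omega=t_j$ and $f_k^\omega=R_{t_j}q_k$. In particular $f_0^\omega=f_*$. We take $n_k$ so large that:
\begin{itemize}
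\item[(i)] $h\le\eta$, $\tau_k\le\tau_{k-1}/2$, and the numbers $t_j$, $j\in L_{k+1}$, are distinct;
\item[(ii)] $\|f_k^\omega-f_{k-1}^\omega\|_{(s)}\le2C_1\kappa_k$ for all $\omega$;
\item[(iii)] $C_0\|f_k^\omega-f_{k-1}^\omega\|_{(1)}\le2^{-k}\Delta_i$ for all $\omega$ and all $i<k$;
\item[(iv)] $|\theta_k(R_{t_{2k+1}}q_k)-\theta_k(R_{t_{2k}}q_k)|\ge4\Delta_k$.
\end{itemize}

Condition (i) clearly holds for large $n_k$. In (ii) and (iii), only finitely many increments $f_k^\omega-f_{k-1}^\omega$ occur, and they are of three kinds. If $\omega$ contains $2k$, the increment is zero. If $\omega$ contains $2k+1$, it is $\kappa_kR_{t_k+\tau_k}\nu_h$ plus a term of order $\tau_k$ in $\|\cdot\|_{(s)}$, and part~2 of Lemma~\ref{lem:nu} applies. If $\omega$ avoids $k$, it is $\kappa_kR_{t_j}\nu_h$ with $t_j\ne t_k$, and part~3 applies. So (ii) and (iii) hold for large $n_k$.

By part~1 of Lemma~\ref{lem:nu} and by (i) and (ii) at steps $1,\dots,k$,
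\[
q_k\ge2^{-k}q_*,\quad\int q_k=1,\quad\|q_k-q_*\|_*\le\eta,\quad0\le t_k^\omega\le\eta,\quad\|f_k^\omega-f_*\|_{(s)}\le\eta .
\]
Hence the new models are admissible. Finally, $h$ is a constant multiple of $h_{n_k}$ and $\varepsilon_n\to0$, so Lemma~\ref{lem:sep} gives (iv) for large $n_k$. This completes the induction.

\medskip\noindent\emph{The limit.}
The $q_k$ converge in $\|\cdot\|_*$ to a density $q$. For each branch, $t_k^\omega$ converges to some $t^\omega$, and $f_k^\omega$ converges in $\|\cdot\|_{(s)}$ to some $f^\omega$. Integrating against continuous functions with compact support shows that $f^\omega$ is the density of $\beta(t^\omega)^\top X$ under $q$. Thus every model $(q,\beta(t^\omega))$ is admissible. Let $P$ have density $q$, and let $\Theta$ be the set of all $\beta(t^\omega)$. The first claim follows from Lemma~\ref{lem:nbhd}.

\medskip\noindent\emph{Choice of a branch.}
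Fix a target $\theta$ and estimators $\widehat\theta_n$, and consider a node $k$ with $\theta_k=\theta$. Let $\omega$ contain $2k$ and let $\omega'$ contain $2k+1$. By (i), both $t^\omega$ and $t^{\omega'}$ lie in $[t_k,t_k+2\tau_k]$. By (iii) at the later steps and Lemma~\ref{lem:nbhd}, $|\theta(f^\omega)-\theta(f_k^\omega)|\le\Delta_k$, and likewise for $\omega'$. So (iv) gives $|\theta(f^\omega)-\theta(f^{\omega'})|\ge2\Delta_k$. By Lemma~\ref{lem:test}, the inequality
\begin{equation}\label{eq:bad}
\PP(|\widehat\theta_{n_k}-\theta|\ge\Delta_k)\ge1/4
\end{equation}
holds in the model of $\omega$ or in that of $\omega'$.

This is true for every such pair. Hence one of the children of $k$ has the property that \eqref{eq:bad} holds for \emph{all} branches through it. Starting from the root, follow such a child whenever $\theta_k=\theta$, and either child otherwise. The resulting branch satisfies \eqref{eq:bad} for infinitely many $k$.\hfill$\Box$

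\subsection{Proof of Theorem~\ref{thm:holder}}
We sharpen the bounds on $T_0$ and $S_0$ in Lemma~\ref{lem:kernel}. Since $\int K_h'=0$,
\[
\EE[XK_h'(z-\beta^\top X)]=\int(g_\beta(v)-g_\beta(z))K_h'(z-v)\,dv .
\]
Therefore $T_0\le Ch^{\gamma-1}$ on $\cH_\gamma(M)$.

The slabs $A=\{x:a\le\beta^\top x\le b\}$ form a VC class. The relative deviation inequalities of Vapnik and Chervonenkis \citep[Theorem~5.1]{BBL} give $C=C(d)$ such that, with probability at least $1-1/n$, all slabs satisfy
\[
|(P_n-P)(A)|\le C\big(\sqrt{P(A)\log n/n}+\log n/n\big).
\]
Both bandwidths in the theorem satisfy $nh^{2s+1}\ge\log n$ for large $n$. By (A2) and Chebyshev's inequality,
\[
\sup_zP\{x:|\widehat\beta_n^\top x-z|\le h\}\le4Mh+C\delta_n^2h^{-2}=O_\PP(h).
\]
The identity $K_h(z-v)=\int_{-h}^hK_h'(b)\one_{z-h\le v\le z-b}\,db$ now gives $S_0=O_\PP(\sqrt{\log n/(nh)})$. Hence, uniformly on $\cH_\gamma(M)$,
\[
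\|\widehat f_Z-f_Z\|_\infty=O_\PP\Big(\sqrt{\frac{\log n}{nh}}+\frac{h^{\gamma-1}}{\sqrt n}+\frac1{nh^3}+h^s\Big).
\]
For the stated bandwidths, each term is $O(h^s)$; for the third term we use $s\ge2$. With \eqref{eq:cond}, this proves both upper bounds.

For the lower bound we use \eqref{eq:lower} with $\gamma\in[0,1/2)$. As $h^\gamma\le1$, the density $q$ in \eqref{eq:two} is supported in a fixed ball. For $t'\in\{0,\tau\}$,
\[
g_{\beta(t')}=R_{t'}(xq_*)+\kappa_0R_{t'}(x\nu_h).
\]
The first term is bounded and Lipschitz, uniformly in $t'$. The bracket in \eqref{eq:nu} has $L^1(\RR^{d-1})$-norm at most $Ch^\gamma$. So the second term is bounded by $Ch^\gamma$, and its derivative by $Ch^{\gamma-1}$. Its increments are thus at most $Ch^\gamma\min\{1,|z-z'|/h\}\le C|z-z'|^\gamma$. Both models therefore lie in $\cH_\gamma(M)$ once $M$ is large.\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:indep}}
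Let $\beta\in\cB_0$, and write $X^{(j)}$ and $\beta_j$ for the coordinates of $X$ and $\beta$. If $\beta_j=0$, the $j$th coordinate of $g_\beta$ is $f_Z\,\EE X^{(j)}$. This function is bounded and Lipschitz, hence $1/2$-H\"older. If $\beta_j\ne0$, apply Lemma~\ref{lem:indep} to $Z_1=\beta_jX^{(j)}$ and $Z_2=\beta^\top X-Z_1$, and divide by $\beta_j$. As $\cB_0$ is finite, the model lies in some $\cH_{1/2}(M')$. The rate follows from Theorem~\ref{thm:holder}.\hfill$\Box$

\subsection{Proof of the lemmas}
\subsubsection{Proof of Lemma~\ref{lem:rootn}}
Let $G_\beta(y)=F^Y(y)-\int F^\epsilon(y-\beta^\top x)\,dP(x)$. The function $x\mapsto F^\epsilon(y-\beta^\top x)$ is a mixture of indicators of half-spaces. So the empirical version of $G_\beta$ is uniformly within $\zeta_n$ of $G_\beta$, and
\[
\big|\DD_n(\beta)^{1/2}-\|G_\beta\|_{L^2(F_n^Y)}\big|\le\zeta_n\quad\text{for all }\beta .
\]
Since $G_{\beta_0}=0$, it follows that $\|G_{\widehat\beta_n}\|_{L^2(F_n^Y)}\le2\zeta_n+n^{-1/2}$.

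Put $\delta=\min\{1,\delta_n\}$. As $F^\epsilon$ is Lipschitz, $\|G_{\widehat\beta_n}\|_\infty\le C\delta$. The function $G_{\widehat\beta_n}$ has total variation at most $2$, so its square has total variation at most $4C\delta$. Integrating this square by parts against $F^Y-F_n^Y$ and using (A3), we get
\[
M^{-1}\delta^2\le\cD(\widehat\beta_n)\le(2\zeta_n+n^{-1/2})^2+4C\delta\zeta_n .
\]
Thus $\delta\le C(\zeta_n+n^{-1/2})$, which proves the first claim.

Both functions $\varphi$ satisfy $|\varphi(z)|\le C(1+|z|)$ and $|\varphi(z+v)-\varphi(z)|\le C|v|(1+|z|)$. The error in the second claim is therefore at most
\[
C\delta_n\int(1+\|x\|^2)\,dP_n(x)+\sum_{\beta\in\cB_0}\Big|\int\varphi(\beta^\top x)\,d(P_n-P)(x)\Big|.
\]
By (A1) and the Markov and Chebyshev inequalities, this is $O_\PP(n^{-1/2})$ uniformly.\hfill$\Box$

\subsubsection{Proof of Lemma~\ref{lem:kernel}}
Let $L=K_h^{(k)}$. Then $L'$ is supported in $[-h,h]$, and
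\[
\|L'\|_1\le Ch^{-1-k},\qquad\|L'\|_\infty\le Ch^{-2-k},\qquad\|L''\|_\infty\le Ch^{-3-k}.
\]
We have $\widehat f_Z^{(k)}(z)=\int L(z-\widehat\beta_n^\top x)\,dP_n(x)$. Replacing $P_n$ by $P$ changes this by at most $S_k$. Next replace $\widehat\beta_n$ by a nearest point of $\cB_0$. By a second order Taylor expansion, the change is at most $\delta_nT_k+\frac12\|L''\|_\infty\delta_n^2\EE\|X\|^2$. What remains is $(K_h*f_Z^{(k)})(z)$. It differs from $f_Z^{(k)}(z)$ by at most $Ch^{s-k}$, because $f_Z^{(k)}$ has $s-k$ bounded derivatives and the moments of $K$ of orders $1,\dots,s$ vanish.

The bound on $S_k$ follows from $L(z-v)=\int L'(b)\one_{v\le z-b}\,db$. Finally, H\"older's inequality gives
\[
T_k\le\|L'\|_\infty(\EE\|X\|^p)^{1/p}\sup_z\PP(|Z-z|\le h)^{1-1/p}\le Ch^{-1-k-1/p}.
\]
This completes the proof.\hfill$\Box$

\subsubsection{Proof of Lemma~\ref{lem:nbhd}}
\emph{Separation.} We claim that, for small $\eta$, there is $\lambda>0$ such that every admissible model $(q,\beta)$ satisfies
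\begin{equation}\label{eq:sep}
\cD(b)\ge\lambda\min\{1,\|b-\beta\|^2\}\quad\text{for all }b\in\RR^d.
\end{equation}
We use the following fact: a compactly supported finite signed measure whose convolution with $f_\epsilon$ vanishes is zero. Indeed, its Fourier transform is entire and vanishes near the origin.

If the claim fails, there are models $(q_k,\beta_k)$ with $\|q_k-q_*\|_*\to0$ and $\beta_k\to e_1$, and points $b_k\ne\beta_k$, such that $\int H_k^2f_{Y,k}\to0$. Here $f_{Y,k}$ is the response density of the $k$th model and
\[
H_k(y)=\frac{\int[F^\epsilon(y-\beta_k^\top x)-F^\epsilon(y-b_k^\top x)]q_k(x)\,dx}{\min\{1,\|b_k-\beta_k\|\}}.
\]
In the rest of this argument, $X$ and $Y$ follow the reference model. We have $f_{Y,k}\to f_Y$ pointwise. Along a subsequence, one of the three cases below occurs. In each of them, dominated convergence shows that $H_k$ converges pointwise to a continuous function $H$. By Fatou's lemma, $H$ vanishes on the support of $Y$.

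First suppose that $\|b_k\|\to\infty$ and $b_k/\|b_k\|\to v$. Then $H=F^Y-\PP(v^\top X<0)$. This is impossible, since $F^Y$ is not constant on the support of $Y$.

Next suppose that $b_k\to b\ne e_1$. Then the distribution functions of $Y$ and $b^\top X+\epsilon$ agree on the support of $Y$. By continuity and monotonicity they agree everywhere, so $b^\top X\overset d=X^{(1)}$ by the fact above. By orthogonality of the $\pi_j$, we have $\EE X=z_ce_1$, and $X^{(1)}$ is uncorrelated with the other coordinates. Comparing means gives $e_1^\top b=1$. Comparing variances then gives $\operatorname{Var}((b-e_1)^\top X)=0$. As $X$ has a density, $b=e_1$, a contradiction.

Finally suppose that $b_k\to e_1$ and $(b_k-\beta_k)/\|b_k-\beta_k\|\to v$. Then
\[
H(y)=\EE[v^\top Xf_\epsilon(y-X^{(1)})]=((\Pi f_*)*f_\epsilon)(y),\qquad
\Pi(z)=v_1z+\sum_{j=2}^dv_j\pi_j(z).
\]
Since $|H|\le Cf_Y$, the function $H$ vanishes everywhere, and so $\Pi f_*=0$. This is impossible because $v\ne0$ and the polynomials $z,\pi_2,\dots,\pi_d$ have distinct degrees.

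This proves \eqref{eq:sep}. It gives $\cB_0=\{\beta\}$ and (A3). Under (N1) and $\EE\|X\|^2<\infty$ the function $\cD$ is $C^2$, so \eqref{eq:sep} also gives positive definiteness of its Hessian at $\beta$. As $\int w=1$, we have $|\int wf-\int wf_*|\le\eta$ on $\cF$. Conditions (A1) and (A2) follow for small $\eta$ and large $M_0$.

\medskip\noindent\emph{The quantile.}
Choose a compact interval $J_1\subset I$ with $Q(f_*)$ in its interior. The conditional distribution functions associated with $f\in\cF$ and with $f_*$ differ by at most $C\eta$. So for small $\eta$, the point $Q(f)$ lies in $J_1$ at a distance bounded below from its endpoints, and $c\le wf\le C$ on $J_1$. This gives membership in $\cP_{\rm q}(M_0)$. Moreover, by the definition of the two quantiles,
\[
\int(\one_{z\le Q(f)}-u)\,w(\tilde f-f)=\int_{Q(\tilde f)}^{Q(f)}w\tilde f,
\]
which proves \eqref{eq:Q}.

\medskip\noindent\emph{The mode.}
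By \eqref{eq:ref}, $wf_*$ has a unique maximizer, at which its second derivative is negative. Choose a compact interval $J_2\subset I$ around this point on which $(wf_*)''<0$. For small $\eta$ and every $f\in\cF$, we have $-C\le(wf)''\le-c$ on $J_2$, and $wf\le\max(wf)-c$ outside the interior of $J_2$. Hence $z^*(f)$ is unique and interior to $J_2$, and admissible models lie in $\cP_{\rm m}(M_0)$. Since $(wf)'(z^*(f))=(w\tilde f)'(z^*(\tilde f))=0$,
\[
(w(\tilde f-f))'(z^*(f))=\int_{z^*(\tilde f)}^{z^*(f)}(w\tilde f)'',
\]
which proves \eqref{eq:mode}.

The Lipschitz bound follows from \eqref{eq:Q} and \eqref{eq:mode} for $Q$ and $z^*$, and is immediate for the two densities. Let $J$ be the convex hull of $J_1\cup J_2$, and decrease $\eta$ until the closed $2\eta$-neighbourhood of $J$ lies in $I$.\hfill$\Box$

\subsubsection{Proof of Lemma~\ref{lem:nu}}
Let $\xi$ be the first coordinate of a random vector with density $\rho$. Then $|\xi|\le1$, and $\xi$ has a smooth density. For every $t'$,
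\begin{equation}\label{eq:proj}
R_{t'}\nu_h(z)=\EE\Big[\psi\Big(\frac{z-z_0-(t'-t)(\xi+h^\gamma)}h\Big)-\psi\Big(\frac{z-z_0-(t'-t)\xi}h\Big)\Big].
\end{equation}
Taking $t'=t$ gives $R_t\nu_h=0$, and hence $\int\nu_h=0$. We have $\int|\nu_h|\le4h$, and $\|x\|\le Ch^{-1/p}$ on the support of $\nu_h$. Thus $\|\nu_h\|_*\le C_1$.

If $\nu_h(x)<0$, then $\|x'\|\le1$ and $|x_1-z_0|\le2\eta$. All such points lie in a fixed compact set on which $q_*$ is positive. As $\nu_h\ge-\|\rho\|_\infty$, we get $\kappa_0\nu_h\ge-q_*$ for every sufficiently small $\kappa_0$.

For $t'=t+\tau$ we have $\tau h^\gamma/h=h^s$. So \eqref{eq:proj} gives the formula in part~2, with
\[
\Psi_h(y)=\int_0^1\EE\psi'(y-h^{s-\gamma}\xi-vh^s)\,dv .
\]
The support and convergence of $\Psi_h$ can be read off this expression, as can the bound $\|\Psi_h\|_{(s)}\le\|\psi\|_{(s+1)}$. Part~2 follows if $C_1\ge\|\psi\|_{(s+1)}$.

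For fixed $t'\ne t$, the function \eqref{eq:proj} is the convolution of $\psi((\cdot-z_0)/h)$ with the difference of two translates of the density of $(t'-t)\xi$. The first factor has $L^1$-norm at most $2h$, and the second is bounded in $\|\cdot\|_{(s)}$ independently of $h$. This proves part~3.\hfill$\Box$

\subsubsection{Proof of Lemma~\ref{lem:sep}}
By Lemma~\ref{lem:nu} and the smoothness of $q$,
\[
\tilde f-f=-\kappa h^s\Psi_h\big((\cdot-z_0)/h\big)+G_h,\qquad\|G_h\|_{(1)}=O(\tau)=o(h^s).
\]
Therefore
\[
(\tilde f-f)(z_0)=-\kappa h^s(\psi'(0)+o(1)),\qquad\int w(\tilde f-f)=O(h^{s+1}+\tau)=o(h^s).
\]
The first relation settles $f_Z$. The second shows that the change in the normalizing constant is negligible. Since $w(z_0)>0$, this settles $f_{Z|Y}$ as well. For the mode, combine \eqref{eq:mode} with
\[
(w(\tilde f-f))'(z_0)=-\kappa h^{s-1}\big(w(z_0)\psi''(0)+o(1)\big).
\]
If $\gamma<0$, then $\tau=o(h^{s+1})$. Since $\int(\one_{y\le0}-u)\psi'(y)\,dy=\psi(0)$, the substitution $z=z_0+hy$ gives
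\[
\int(\one_{z\le z_0}-u)\,w(\tilde f-f)=-\kappa h^{s+1}\big(w(z_0)\psi(0)+o(1)\big).
\]
By \eqref{eq:Q}, this settles the quantile.\hfill$\Box$

\subsubsection{Proof of Lemma~\ref{lem:test}}
By (N2), for every $v\in\RR$,
\[
\int\big(\sqrt{f_\epsilon(y-v)}-\sqrt{f_\epsilon(y)}\big)^2dy\le v^2\|(\sqrt{f_\epsilon})'\|_2^2 .
\]
The two models share their covariate distribution, whose second moment is at most $1+M_0$. So the squared Hellinger distance between the laws of one linked pair is at most $C\|\beta-\beta'\|^2$. For $2n$ pairs it is at most $8Cc_0^2$. For small $c_0$, the total variation distance between the two laws of the data is therefore at most $1/2$. The claim follows because the events $\{|\widehat\theta-\theta|<\Delta\}$ and $\{|\widehat\theta-\theta'|<\Delta\}$ are disjoint.\hfill$\Box$

\subsubsection{Proof of Lemma~\ref{lem:indep}}
Let $a$ and $b$ be the characteristic functions of $Z_1$ and $Z_2$. Their first two derivatives are bounded by $B=1+\EE Z_1^2+\EE Z_2^2$. Put $\phi=ab$ and $\Gamma=a'b$. The function $g(z)=\EE(Z_1|Z_1+Z_2=z)f(z)$ has Fourier transform $-i\Gamma$, and $|\Gamma|$ is bounded and even. It suffices to prove that
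\begin{equation}\label{eq:dyadic}
\int_N^{2N}|\Gamma(t)|\,dt\le CN^{-1/2}\quad\text{for all }N\ge2 .
\end{equation}
Indeed, $\Gamma$ is then integrable. Fourier inversion and summation over dyadic $N$ give
\[
|g(z)-g(z')|\le\int|\Gamma(t)|\min\{2,|t||z-z'|\}\,dt\le C|z-z'|^{1/2}.
\]

\medskip\noindent\emph{Decay of $\phi$ and $\phi'$.}
Let $h=1/N$ and $D(z)=f(z+h)-2f(z)+f(z-h)$. Then $\|D\|_\infty\le Ch^2$ and $\int|z|^p|D(z)|\,dz\le C$. Splitting the integral at $|z|=R$ gives
\[
\int z^{2k}D(z)^2dz\le Ch^4R^{2k+1}+Ch^2R^{2k-p},\qquad k=0,1.
\]
Take $R=h^{-2/3}$ for $k=0$ and $R=h^{-1/2}$ for $k=1$. With $\sigma=\min\{1,p-2\}/4>0$, we obtain
\[
\|D\|_2\le Ch^{5/3},\qquad\|zD\|_2\le Ch^{1+\sigma}.
\]
The Fourier transform of $D$ is $-4\sin^2(ht/2)\phi(t)$. On $[N,2N]$, the factor $\sin^2(ht/2)$ is bounded away from zero and has a bounded derivative. Plancherel's identity and the Cauchy--Schwarz inequality yield
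\begin{equation}\label{eq:phi}
\int_N^{2N}|\phi|\le CN^{-7/6},\qquad\int_N^{2N}|\phi'|\le CN^{-1/2-\sigma}.
\end{equation}

\medskip\noindent\emph{Bounds on short intervals.}
Divide $[N,2N]$ into intervals $\Lambda$ of a common length $\ell\in[N^{-1/2}/2,N^{-1/2}]$, and put $\Phi_\Lambda=\sup_\Lambda|\phi|$. There are three cases.

Suppose first that $|a'|$ and $|b'|$ are at most $2B\ell$ on $\Lambda$. The identity $\Gamma(\phi'-\Gamma)=\phi a'b'$ gives $|\Gamma|^2\le|\phi'||\Gamma|+|\phi a'b'|$. Hence, on $\Lambda$,
\[
|\Gamma|\le|\phi'|+2B\ell|\phi|^{1/2}.
\]

Suppose next that $\mu=|a'(t_0)|>2B\ell$ for some $t_0\in\Lambda$. Then $|a'-a'(t_0)|\le\mu/2$ on $\Lambda$. So $|a'|\le3\mu/2$ there, and the real function $\operatorname{Re}(\overline{a'(t_0)}\,a)/\mu$ has derivative at least $\mu/2$. Consequently the set $\{t\in\Lambda:|a(t)|\le v\}$ has length at most $4v/\mu$, for every $v\ge0$. Since $a\Gamma=a'\phi$, the inequality $|\Gamma(t)|>y$ forces $|a(t)|\le3\mu\Phi_\Lambda/(2y)$. Thus $\{t\in\Lambda:|\Gamma(t)|>y\}$ has length at most $6\Phi_\Lambda/y$. As $|\Gamma|\le B$, integrating over $y$ gives
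\[
\int_\Lambda|\Gamma|\le\ell N^{-2}+6\Phi_\Lambda\log(BN^2).
\]

In the remaining case, $|b'|>2B\ell$ somewhere on $\Lambda$. The same bound then holds for $\int_\Lambda|ab'|$, and $|\Gamma|\le|\phi'|+|ab'|$.

\medskip\noindent\emph{Summation.}
We have $\Phi_\Lambda\le\ell^{-1}\int_\Lambda|\phi|+\int_\Lambda|\phi'|$. By \eqref{eq:phi} and the Cauchy--Schwarz inequality,
\[
\sum_\Lambda\Phi_\Lambda\le C(N^{-2/3}+N^{-1/2-\sigma}),\qquad\ell\int_N^{2N}|\phi|^{1/2}\le CN^{-7/12}.
\]
Adding the contributions of all intervals, we find
\[
\int_N^{2N}|\Gamma|\le C\big(N^{-1}+N^{-7/12}+(N^{-2/3}+N^{-1/2-\sigma})\log N\big).
\]
This proves \eqref{eq:dyadic}.\hfill$\Box$

\begin{thebibliography}{99}
\bibitem[Andrews(1995)]{An} Andrews, D.~W.~K. (1995). Nonparametric kernel estimation for semiparametric models. \emph{Econometric Theory}, 11.
\bibitem[Azadkia and Balabdaoui(2024)]{AB} Azadkia, M. and Balabdaoui, F. (2024). Linear regression with unmatched data: a deconvolution perspective. \emph{J. Mach. Learn. Res.}, 25(197):1--55.
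\bibitem[Balabdaoui, Di Noia and Durot(2025)]{BDD} Balabdaoui, F., Di Noia, A. and Durot, C. (2025). Deconvolution in unlinked linear models. arXiv:2512.19929, version of May 2026.
\bibitem[Balabdaoui, Doss and Durot(2021)]{BDossD} Balabdaoui, F., Doss, C.~R. and Durot, C. (2021). Unlinked monotone regression. \emph{J. Mach. Learn. Res.}, 22(172):1--60.
\bibitem[Balabdaoui, Slawski and Steffani(2025)]{BSS} Balabdaoui, F., Slawski, M. and Steffani, J. (2025). Identifiability in unlinked linear regression: some results and open problems. arXiv:2507.14986.
\bibitem[Boucheron et al.(2005)]{BBL} Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.}, 9:323--375.
\bibitem[Carroll and Hall(1988)]{CH} Carroll, R.~J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. \emph{J. Amer. Statist. Assoc.}, 83:1184--1186.
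\bibitem[Durot and Mukherjee(2024)]{DM} Durot, C. and Mukherjee, D. (2024). Minimax optimal rates of convergence in the shuffled regression, unlinked regression, and deconvolution under vanishing noise. arXiv:2404.09306.
\bibitem[Fan(1991)]{Fan} Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.}, 19:1257--1272.
\bibitem[Gy\"orfi et al.(2002)]{GKKW} Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.
\bibitem[Khas'minskii(1978)]{Kh} Khas'minskii, R.~Z. (1978). A lower bound on the risks of non-parametric estimates of densities in the uniform metric. \emph{Theory Probab. Appl.}, 23:794--798.
\bibitem[Loeper(2006)]{Lo} Loeper, G. (2006). Uniqueness of the solution to the Vlasov--Poisson system with bounded density. \emph{J. Math. Pures Appl.}, 86:68--79.
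\bibitem[Mammen et al.(2012)]{MRS} Mammen, E., Rothe, C. and Schienle, M. (2012). Nonparametric regression with nonparametrically generated covariates. \emph{Ann. Statist.}, 40:1132--1170.
\bibitem[Niles-Weed and Berthet(2022)]{NWB} Niles-Weed, J. and Berthet, Q. (2022). Minimax estimation of smooth densities in Wasserstein distance. \emph{Ann. Statist.}, 50:1519--1540.
\bibitem[Rigollet and Weed(2019)]{RW} Rigollet, P. and Weed, J. (2019). Uncoupled isotonic regression via minimum Wasserstein deconvolution. \emph{Inf. Inference}, 8:691--717.
\bibitem[Tsybakov(2009)]{Ts} Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem[van der Vaart and Wellner(1996)]{vdVW} van der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\end{thebibliography}
\end{document}
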